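# Observation-Driven Sigmoid Networks Can Fail to Be Invertible at Every Small Step Size: An Example with a Threshold at Six Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kooiker, van Brummelen and Schaumburg (2026) prove that an observation-driven neural network filter with fixed, bounded hidden layers is invertible at small step sizes. We show that this result does not extend to a time-varying hidden layer. We consider one sigmoid layer of any width, with the Huber loss, unit scaling, positive weight decay and no intercept in the update. We construct a family of bounded, independent and rotation-invariant observations for which, at all sufficiently small step sizes, the filter is invertible with two to five predictors and is not invertible with six or more. In the second case, the forecasts from almost any two initializations keep an average squared distance that does not vanish with the step size. For uncorrelated standardized predictors, we also determine the weight decay that guarantees invertibility at small step sizes, up to a factor that depends only on the size of the network.

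**Keywords:** invertibility, observation-driven filters, stochastic gradient descent, isotropic stochastic flows.

**JEL Classification:** C22, C45, C62.

## 1 Introduction

An observation-driven filter is invertible if its path converges to a stationary function of past data that does not depend on the starting value. The property underlies the asymptotic theory of these models and is usually derived from a contraction condition (Bougerol, 1993; Straumann and Mikosch, 2006; Blasques et al., 2018). Such conditions are only sufficient, so their failure does not tell us whether the filter itself fails.

Kooiker, van Brummelen and Schaumburg (2026), henceforth KBS, update the parameters of a neural network by one gradient step per observation. Their Proposition 3.1 covers a filter in which only the output layer moves. With a bounded activation function and positive weight decay, an upper bound on the step size then gives invertibility for all stationary and ergodic data with a logarithmic moment. KBS leave moving hidden layers open, and note that their results on forecast combination would carry over once invertibility is established.

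This paper shows that no bound on the step size can deliver this extension. We keep the unit scaling of the restricted filter and let a single sigmoid layer move. For every width, every Huber threshold, every positive weight decay and every number of predictors $n\ge6$, we construct one bounded i.i.d. law under which the filter is not invertible at any sufficiently small step size. The failure is visible in the forecasts, so it is not a matter of relabeling hidden units. Nor is it caused by separate basins of attraction, since any two paths come arbitrarily close infinitely often.

We prove two results in the opposite direction. First, the same construction gives an invertible filter when $2\le n\le5$, so that six is the exact threshold within the family. Second, for bounded, uncorrelated and standardized i.i.d. predictors, a weight decay at least as large as the Huber threshold gives invertibility at small step sizes. Our example shows that this order of magnitude is necessary when $n\ge6$.

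The mechanism comes from the theory of isotropic stochastic flows. Le Jan (1985) and Baxendale and Harris (1986) show that isotropic Brownian flows of gradient type are unstable above dimension four. Raimond (1999) treats the sphere, and Cranston et al. (2016) study synchronization of such flows. In our example, each hidden weight vector stays close to a sphere of dimension $n-1$, and our growth coefficient is a discrete-time counterpart of their Lyapunov exponents. We add a network and a data law that produce the effect, and a proof for the exact recursion over an infinite horizon, including its visits to saddle points.

Several related results concern stochastic gradient descent (SGD). Li et al. (2022) and Pashakhanloo and Koulakov (2023) describe the slow motion of a single path along a manifold of minimizers, and Gess et al. (2024) approximate the joint motion of several paths over finite horizons. Chemnitz and Engel (2024) use Lyapunov exponents to characterize which interpolating minima are stable at a given step size. Shirokoff and Zaleski (2024) obtain dependence on the initialization from disjoint absorbing sets, and Das et al. (2026) measure such dependence empirically. In econometrics, Sorokin (2011) proves non-invertibility of certain volatility models. To our knowledge, none of this work shows that two network paths driven by the same independent data can keep separating at every small step size.

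Section 2 defines the filter and the data. Section 3 states the results and discusses their scope, and Section 4 concludes. The proofs are in Appendices A to D.

## 2 Model

### 2.1 The filter

Let $\rho(y)=1/(1+\exp(-y))$. The network has $n$ predictors and $k\ge1$ hidden units,

$$f(x;\theta)=v_0+\sum_{j=1}^k v_j\,\rho(w_j^\top x+b_j),$$

where $\theta$ collects the vectors $w_j\in\mathbb R^n$, $b=(b_1,\dots,b_k)$ and $v=(v_0,\dots,v_k)$. Let $\ell$ be the Huber loss with threshold $\delta\in(0,\infty)$, with derivative $\psi(y)=\max\{-\delta,\min\{y,\delta\}\}$. For a step size $\alpha>0$ and a weight decay $\lambda>0$, the filter is

$$\theta_t=\gamma\,\theta_{t-1}+\alpha\,\psi\big(\pi_t-f(x_{t-1};\theta_{t-1})\big)\nabla_\theta f(x_{t-1};\theta_{t-1}),\qquad\gamma=1-\alpha\lambda. \tag{1}$$

The forecast of $\pi_{t+1}$ is $f_t=f(x_t;\theta_t)$. This is Equation (5) of KBS at horizon one, with unit scaling and a common step size. Holding $w_j$ and $b_j$ fixed gives their restricted filter.

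We call the filter *invertible* if Equation (1) has a stationary and ergodic solution $\theta^{\rm s}_t$ that is a measurable function of $\{(x_{u-1},\pi_u)\}_{u\le t}$, and $\|\theta_t-\theta_t^{\rm s}\|\to0$ exponentially fast almost surely (e.a.s.) for every fixed $\theta_0$.

### 2.2 The data

The data law has three parameters, $\nu\in(0,\delta/\lambda)$, $S>0$ and $p\in(0,1)$. The function $F(y)=y/(\rho(y)\rho'(y))$ is an increasing bijection of $[0,\infty)$, as Lemma A.1 shows. We define

$$b^*=F^{-1}(\nu^2),\qquad v^*=\nu\rho(b^*),\qquad R=\Big(\frac{S\lambda}{p\delta}\Big)^{1/2},$$

$$\bar\pi=(1+\lambda)\nu+kv^*\rho(b^*),\qquad\underline\pi=-2\delta-2(k+1)\delta/\lambda.$$

Let $U$ be uniform on the unit sphere in $\mathbb R^n$. The pairs $(x_{t-1},\pi_t)$ are i.i.d., with

$$(x_{t-1},\pi_t)\sim\begin{cases}(0,\bar\pi)&\text{with probability }1-p,\\(RU,\underline\pi)&\text{with probability }p.\end{cases} \tag{2}$$

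We call these dates *calm* and *turbulent*. The target depends on the size of the predictor vector but not on its direction. The predictors have mean zero and covariance matrix $\frac{S\lambda}{n\delta}I$.

## 3 Theoretical Properties

We first show how the number of predictors determines invertibility under Equation (2). We then derive the consequences for conditions on the step size and the weight decay.

### 3.1 Invertibility and the number of predictors

The positive constants $S_0$, $p_0$ and $\alpha_0$ below are constructed in the appendices.

**Assumption 3.1:** *The data follow Equation (2) with $n\ge2$, and*

*(i) $S\ge S_0$, where $S_0$ depends only on $(n,k,\nu)$;*

*(ii) $p\le p_0$, where $p_0$ depends only on $(n,k,\nu,\lambda,\delta,S)$;*

*(iii) $\alpha\le\alpha_0$, where $\alpha_0$ depends only on $(n,k,\nu,\lambda,\delta,S,p)$.*

The data law is thus fixed before the step size is chosen. We compare two paths $\theta_t$ and $\tilde\theta_t$ that are driven by the same data, with forecasts $f_t$ and $\tilde f_t$. A pair $(\theta,\tilde\theta)$ is *separated* if $w_1$ is linearly independent of each one of $w_2,\dots,w_k,\tilde w_1,\dots,\tilde w_k$, taken one at a time. Independent Gaussian draws of the weights give a separated pair almost surely.

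**Proposition 3.1:** *Let Assumption 3.1 hold with $n\ge6$. Then the filter is not invertible. More precisely:*

*(i) There is a constant $c_*>0$, which does not depend on $\alpha$, such that for every separated pair of initial values*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(f_t-\tilde f_t)^2\ge c_*,\qquad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(f_t-\tilde f_t)^2\ge c_*\quad\text{a.s.}$$

*(ii) Let $\theta_0$ have $v_1\ne0$ and nonzero, pairwise linearly independent $w_1,\dots,w_k$. Then no process $f^{\rm s}_t$ that is jointly stationary with the data satisfies $f_t-f_t^{\rm s}\to0$ in probability.*

*(iii) For every pair of initial values, $\liminf_{t\to\infty}\|\theta_t-\tilde\theta_t\|=0$ almost surely.*

**Proposition 3.2:** *Let Assumption 3.1 hold with $2\le n\le5$. Then the filter is invertible.*

The proofs are in Appendices C and D. To see where the threshold comes from, note that the penalized expected loss determines the length of each $w_j$ and leaves its direction free. On a turbulent date, the direction $\omega$ moves to the direction of $\omega+a(\omega^\top U)U$, for a function $a$ of order $\alpha$. The expected change in the logarithm of a small angle has no term of order $\alpha$. With $Z$ a coordinate of $U$, its term of order $\alpha^2$ is

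$$\kappa(a)=\frac{n-5}{2(n^2-1)}\,\mathbb E\big[a'(Z)^2(1-Z^2)^2\big]-\frac12\,\mathbb E\big[a(Z)^2(1-Z^2)\big]. \tag{3}$$

For $n\le5$, this is negative for every nonzero $a$. For $n\ge6$, it is positive when $a$ is steep enough, which Assumption 3.1 (i) ensures. A smaller step size rescales $a$ and leaves the sign of $\kappa(a)$ unchanged.

### 3.2 Conditions on the step size and the weight decay

KBS standardize the predictors and set $\delta$ equal to a quantile of the absolute target. The example can accommodate either convention.

**Corollary 3.1:** *Let $n\ge6$ and $k\ge1$. In each of the following cases, there is a bounded i.i.d. law with the stated property under which the conclusions of Proposition 3.1 hold for all sufficiently small $\alpha$.*

*(i) The values $\lambda>0$, $\delta>0$ and $q\in(0,1)$ are arbitrary, and $\delta$ is the $q$-quantile of $|\pi_t|$.*

*(ii) The weight decay satisfies $0<\lambda\le\delta/C_{n,k}$, where $C_{n,k}$ depends only on $n$ and $k$, and the predictors have mean zero and covariance matrix $I$.*

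For part (i), $\bar\pi$ is continuous in $\nu$, tends to zero as $\nu\to0$, and exceeds $\delta$ near $\nu=\delta/\lambda$. We choose $\nu$ such that $\bar\pi=\delta$ and take $p<1-q$. For part (ii), we take $\nu=1$, $S=n\delta/\lambda$ and $C_{n,k}=\max\{2,S_0(n,k,1)/n\}$.

On the same data, the restricted filter is invertible whenever $\gamma\in(0,1)$ and $(k+1)\alpha<1+\gamma$, by Proposition 3.1 of KBS. Updating the hidden layer is therefore the only cause of the failure. The next result shows that part (ii) is sharp up to the constant.

**Proposition 3.3:** *Let the pairs $(x_{t-1},\pi_t)$ be i.i.d., with bounded predictors that have mean zero and covariance matrix $I$. If $\lambda\ge\delta$, then the filter is invertible for all sufficiently small $\alpha$, for any $n$ and $k$.*

The proof is a standard contraction argument and is given in Appendix D. When invertibility does hold, it has a cost. Hidden units that start equal remain equal under Equation (1), so the limit of an invertible filter has $k$ identical units. This is the collapse studied by Chen et al. (2023). For $n\ge6$ in our example, Lemma C.2 shows that units with linearly independent starting weights instead stay apart.

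### 3.3 Scope

The example uses exact rotation invariance, and the constants in Assumption 3.1 are not explicit. Proposition 3.2 concerns this family only and does not say that five predictors are safe for other data. We do not treat Adam scaling.

Proposition 3.1 (ii) closes the route from invertibility to the limit forecasts in Assumption 3.2 of KBS. That assumption only asks for joint stationarity with the target, not with the predictors. We do not claim that it fails, or that the combination weights of KBS are inconsistent.

## 4 Conclusion

With a fixed, bounded hidden layer, positive weight decay and a small step size make the filter invertible. With a moving sigmoid layer they do not, even for one hidden unit and bounded independent data. In our family, the outcome is decided by a second-order term whose sign changes between five and six predictors. A general invertibility theorem for the filter in Equation (1) must therefore restrict the data or require a large weight decay.

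## A The risk function

This appendix locates the critical points of the penalized expected loss and shows that the filter is usually close to its minimizers.

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they do not depend on $\alpha$, on $t$ or on the initial values. A superscript $+$ denotes the value after one update, and $\mathbb E_t$ conditions on the pairs up to $(x_{t-1},\pi_t)$. We take $\alpha\le1/(2\lambda)$ and reduce $\alpha_0$ finitely many times.

### A.1 An absorbing set

Define the compact convex set

$$\mathcal K=\{\theta:\ |v_j|\le2\delta/\lambda,\ \ |b_j|\le\delta^2/\lambda^2,\ \ \|w_j\|\le R\delta^2/\lambda^2\ \text{ for all }j\}.$$

Since $|\psi|\le\delta$ and $\rho'\le1/4$,

$$|v_j^+|\le\gamma|v_j|+\alpha\delta,\qquad|b_j^+|\le\gamma|b_j|+\tfrac14\alpha\delta|v_j|,\qquad\|w_j^+\|\le\gamma\|w_j\|+\tfrac14\alpha\delta R|v_j|.$$

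Hence $\mathcal K$ is invariant, and every path enters it by a deterministic time that depends on $\theta_0$ and $\alpha$. On $\mathcal K$ we have $|f|\le2(k+1)\delta/\lambda$, so $\psi=-\delta$ on every turbulent date.

We write Equation (1) as $\theta^+=\theta-\alpha g(\theta)$. On $\mathcal K$, the random function $g$ is bounded and Lipschitz, uniformly in the data. Its mean is the gradient of the risk

$$\mathcal R(\theta)=\mathbb E\,\ell\big(\pi_t-f(x_{t-1};\theta)\big)+\tfrac\lambda2\|\theta\|^2.$$

The same bounds on $\psi$ and $\rho'$ place all critical points of $\mathcal R$ in the interior of $\mathcal K$.

### A.2 Critical points

Let $\mathcal R_0(b,v)=\ell(\bar\pi-f(0;\theta))+\frac\lambda2(\|b\|^2+\|v\|^2)$.

**Lemma A.1:** *The function $F$ is an increasing bijection of $[0,\infty)$. The only critical point of $\mathcal R_0$ has $v_0=\nu$ and $(b_j,v_j)=(b^*,v^*)$ for $j\ge1$. Near this point, $\mathcal R_0$ is smooth with a positive definite Hessian. For small $\alpha$, the diameter of the image of $\mathcal K$ under $T$ consecutive calm updates tends to zero as $T\to\infty$.*

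*Proof.* We have $(\log F)'(y)=1/y+3\rho(y)-2$. This is positive for $0<y\le2$ because $\rho>1/2$, and for $y>2$ because $\rho>2/3$. Moreover, $F(0)=0$ and $F(y)\to\infty$.

The first-order conditions give $v_j=v_0\rho(b_j)$, $b_j=F^{-1}(v_0^2)$ and

$$\lambda v_0=\psi\Big(\bar\pi-v_0\big[1+k\rho(F^{-1}(v_0^2))^2\big]\Big).$$

The right side is nonincreasing in $v_0$, so $v_0=\nu$ is the only solution. The forecast error there is $\lambda\nu\in(0,\delta)$, which lies in the quadratic part of the loss.

The Hessian is $\nabla f\nabla f^\top$ plus a block diagonal matrix. The block of $v_0$ is $\lambda$, and the block of $(b_j,v_j)$ is

$$\lambda\begin{pmatrix}1-\nu^2\rho\rho''&-\nu\rho'\\-\nu\rho'&1\end{pmatrix},$$

evaluated at $b^*$. Its determinant is $\lambda^2b^*(\log F)'(b^*)>0$.

A calm update is a gradient step on $\mathcal R_0+\frac\lambda2\sum_j\|w_j\|^2$. For small $\alpha$, it lowers this function by at least $\alpha/2$ times the squared norm of the gradient. The function has one critical point, so the iterates converge to it uniformly on $\mathcal K$. □

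The variable $Z$ has density $p_Z(z)\propto(1-z^2)^{(n-3)/2}$. For scalars $\sigma$ and $y$, define

$$m(\sigma,y)=\mathbb E\rho(\sigma Z+y),\qquad J(\sigma,y)=-m_\sigma(\sigma,y)/\sigma,$$

where subscripts denote derivatives. Since $m$ is smooth and even in $\sigma$, so is $J$, and $J(0,y)=-\rho''(y)/n$.

**Lemma A.2:** *There is an $S_0(n,k,\nu)$ such that for all $S\ge S_0$:*

*(i) the equation $Sv^*J(\sigma,b^*)=1$ has exactly one solution $\sigma^*\ge0$, and $-4<\sigma J_\sigma/J<0$ there;*

*(ii) $\big(Sv^*J(0,b^*)-1\big)\rho'(b^*)^2>k$;*

*(iii) if $n\ge6$, then $\kappa(a)>0$ for $a(z)=\rho'(\sigma^*z+b^*)$.*

*Proof.* Since $b^*>0$, we have $\rho''(b^*)<0$ and $\rho'(b^*+u)<\rho'(b^*-u)$ for $u>0$. Hence $J(\cdot,b^*)>0$, which gives (ii) for large $S$.

Let $\sigma\to\infty$. In the expectations below, the region $|Z|>1/2$ contributes an exponentially small amount. On the rest, the substitution $u=\sigma z+b^*$ and dominated convergence give

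$$\sigma^2m_\sigma\to p_Z(0)\!\int(u-b^*)\rho'(u)\,du=-b^*p_Z(0),\qquad\sigma^3m_{\sigma\sigma}\to p_Z(0)\!\int(u-b^*)^2\rho''(u)\,du=2b^*p_Z(0).$$

Thus $J\to0$ and $\sigma J_\sigma/J=\sigma m_{\sigma\sigma}/m_\sigma-1\to-3$. This proves (i) for large $S$ and shows that $\sigma^*\to\infty$ as $S\to\infty$. By the same substitution, the first expectation in Equation (3) is asymptotic to $\sigma^*p_Z(0)\int(\rho'')^2$. The second is bounded, which proves (iii). □

Write $r_j=\|w_j\|$, $\omega_j=w_j/r_j$ and $\sigma_j=Rr_j$. On $\mathcal K$, up to an additive constant,

$$\mathcal R=\mathcal R_0+p\mathcal R_1,\qquad\mathcal R_1=\delta\sum_{j=1}^k\Big[v_jm(\sigma_j,b_j)+\frac{\sigma_j^2}{2S}\Big]+\delta v_0-\ell\big(\bar\pi-f(0;\theta)\big).$$

In particular, $\mathcal R$ depends only on $(r,b,v)$, and

$$\nabla_{w_j}\mathcal R=-\mu_jw_j,\qquad\mu_j=\lambda\big(Sv_jJ(\sigma_j,b_j)-1\big). \tag{4}$$

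**Lemma A.3:** *Let $S\ge S_0$ and let $p$ be small enough. Then $\mathcal R$ is smooth near its critical points, and:*

*(i) The critical points with all $w_j\ne0$ form a product of spheres $\mathcal M$, on which $(r,b,v)$ is constant and $v_j>0$. The Hessian of $\mathcal R$ in $(r,b,v)$ is positive definite there, and $\mathcal M$ is the set of minimizers of $\mathcal R$.*

*(ii) At every other critical point, $\mu_j>0$ whenever $w_j=0$, and $\mathbb E[g^\top\nabla^2\mathcal R\,g]<0$.*

*Proof.* In this proof only, the orders of magnitude refer to $p\to0$ with $S$ fixed.

*Step 1: location.* At a critical point, $\nabla\mathcal R_0=O(p)$. By Lemma A.1, $(b,v)$ is within $O(p)$ of the critical point of $\mathcal R_0$, which also gives the smoothness. By Equation (4), each $\sigma_j$ is zero or solves $Sv_jJ(\sigma_j,b_j)=1$. Such solutions are bounded because $|J|\le1/(4\sigma)$, so they converge to $\sigma^*$.

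*Step 2: the set $\mathcal M$.* Consider the equations $\nabla_{b,v}(\mathcal R_0+p\mathcal R_1)=0$ and $Sv_jJ(\sigma_j,b_j)=1$ for $j=1,\dots,k$. At $p=0$, their Jacobian in $(b,v,\sigma)$ is block triangular and invertible, by Lemmas A.1 and A.2 (i). Step 1 and the implicit function theorem give exactly one solution for small $p$. By symmetry, all units share the same $(\sigma_j,b_j,v_j)$.

The $(b,v)$ block of the Hessian converges to a positive definite matrix, and the mixed block is $O(p)$. The $\sigma$ block is $p$ times a diagonal matrix with entries $-\delta v_j\sigma_jJ_\sigma$, which have a positive limit. The Schur complement is therefore positive definite for small $p$.

*Step 3: the other critical points.* If $w_j=0$, then $\mu_j>0$ by Lemma A.2 (ii). We now use the coordinates $\theta$. At critical points, the Hessian stays bounded as $p\to0$ and has no block that links $w_i$ to $w_j$ for $i\ne j$. By Equation (4), its $w_j$ block is

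$$H_j=-\mu_jI\quad\text{if }w_j=0,\qquad H_j=-\lambda\frac{\sigma_jJ_\sigma}{J}\,\omega_j\omega_j^\top\quad\text{otherwise.}$$

The $(b,v)$ part of $g$ is $O(p)$ on calm dates and bounded on turbulent dates, so its second moment is $O(p)$. The $w_j$ part is $\lambda w_j=O(\sqrt p)$, plus $\delta v_jR\rho'(Rw_j^\top U+b_j)U$ on turbulent dates. Using $pR^2=S\lambda/\delta$,

$$\mathbb E[g^\top\nabla^2\mathcal R\,g]=S\lambda\delta\sum_{j=1}^kv_j^2\,\mathbb E\big[\rho'(Rw_j^\top U+b_j)^2\,U^\top H_jU\big]+o(1).$$

By Lemma A.2, for small $p$ the $j$th expectation is below $-k\lambda$ if $w_j=0$ and below $\lambda/4$ otherwise. Since $v_j\to v^*$, the total is negative.

These points are not local minima. The risk is coercive, so its minimizers form $\mathcal M$. □

For a unit with $w_j\neq0$, define

$$A_j(z)=-\frac{\delta Rv_j}{r_j}\,\rho'(Rr_jz+b_j). \tag{5}$$

On $\mathcal M$, the number $\kappa(A_j)$ has a common value $\kappa^*$. Equation (3) gives $\kappa^*<0$ for $n\le5$. For $n\ge6$, Lemma A.2 (iii) and continuity give $\kappa^*>0$ for small $p$. This fixes $p_0$, and from here on the data law is fixed.

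### A.3 Concentration near the minimizers

**Lemma A.4:** *For every neighborhood $\mathcal G$ of $\mathcal M$ and all small $\alpha$,*

$$\limsup_{t\to\infty}\ \sup_{\theta_0\in\mathcal K}\mathbb P(\theta_t\notin\mathcal G)\le\alpha^3.$$

*Proof.* Normalize $\min\mathcal R=0$, and choose $\eta>0$ with $\mathcal K\cap\{\mathcal R<2\eta\}\subset\mathcal G$. Write

$$\mathcal R(\theta^+)-\mathcal R(\theta)=-\alpha\nabla\mathcal R^\top g+\alpha^2\mathcal Q.$$

The remainder $\mathcal Q$ is bounded on $\mathcal K$. Near the critical points, it equals $\frac12g^\top\nabla^2\mathcal R\,g+O(\alpha)$.

Let $\Psi=\exp(\mathcal R/(B\alpha))$. For a large constant $B$, the increment of $\log\Psi$ is at most one in absolute value. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ then gives

$$\frac{\mathbb E\Psi^+}{\Psi}\le1-\frac{\|\nabla\mathcal R\|^2}{2B}+\frac\alpha B\,\mathbb E\mathcal Q+C\alpha^2.$$

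The critical points outside $\mathcal M$ form a compact set, near which $\mathbb E\mathcal Q\le-c$ by Lemma A.3 (ii). On the rest of $\mathcal K\cap\{\mathcal R\ge\eta\}$, the gradient is bounded away from zero. Hence, on all of $\mathcal K$,

$$\mathbb E\Psi^+\le(1-c\alpha)\Psi+3\exp\big(\eta/(B\alpha)\big).$$

Iteration and Markov's inequality bound the limit superior by $C\alpha^{-1}\exp(-\eta/(B\alpha))$, which is below $\alpha^3$ for small $\alpha$. □

## B The angle between two hidden units

Let $\theta\in\mathcal K$ and $w_j\ne0$. A calm update gives $w_j^+=\gamma w_j$. A turbulent update gives

$$w_j^+=\gamma r_j\big(\omega_j+a_j(\omega_j^\top U)\,U\big),\qquad a_j=\frac\alpha\gamma A_j. \tag{6}$$

Let $\|a\|_{C^2}$ be the largest of the suprema of $|a|$, $|a'|$ and $|a''|$ on $[-1,1]$. Then $\|a_j\|_{C^2}\le C\alpha/r_j$. This appendix studies the map

$$\Omega_a(\omega)=\frac{\omega+a(\omega^\top U)U}{\|\omega+a(\omega^\top U)U\|}$$

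for general $a$. Its constants depend only on $n$.

### B.1 An exact formula

Let the unit vectors $\omega$ and $\tilde\omega$ be updated by $\Omega_a$ and $\Omega_{\tilde a}$ with the same $U$. Let $D=\|\omega\wedge\tilde\omega\|=\sin\phi>0$, where $\phi$ is their angle. Replacing $(\omega,a(z))$ by $(-\omega,-a(-z))$ changes neither $D$ nor $D^+$, so we may assume $\cos\phi\ge0$. Write

$$\tilde\omega=\omega\cos\phi+e\sin\phi,\qquad U=Z\omega+Ye+U_\perp,\qquad\tilde Z=\tilde\omega^\top U,\qquad\zeta=(1-Z^2)^{1/2},$$

where $e\perp\omega$ is a unit vector and $U_\perp$ is orthogonal to both. Inside formulas, $a$ and $\tilde a$ stand for $a(Z)$ and $\tilde a(\tilde Z)$. With $q=(\tilde a-a\cos\phi)/D$,

$$(\omega+aU)\wedge(\tilde\omega+\tilde aU)=D\big[(1+qY+aZ)\,\omega\wedge e+(q\omega-ae)\wedge U_\perp\big].$$

Therefore $(D^+/D)^2=P/Q$, where

$$P=(1+qY+aZ)^2+(q^2+a^2)\|U_\perp\|^2,\qquad Q=(1+2aZ+a^2)(1+2\tilde a\tilde Z+\tilde a^2). \tag{7}$$

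Let $\Delta=\log(D^+/D)$. When $|q|\zeta$, $|a|$ and $|\tilde a|$ are small, a Taylor expansion gives

$$\Delta=N+\Xi+O\big((|q|\zeta+|a|+|\tilde a|)^3\big),\qquad N=qY-\tilde a\tilde Z, \tag{8}$$

$$\Xi=-\tfrac12(qY+aZ)^2+\tfrac12(q^2+a^2)\|U_\perp\|^2-a^2\big(\tfrac12-Z^2\big)-\tilde a^2\big(\tfrac12-\tilde Z^2\big).$$

Since $\mathbb E[Y\mid Z]=0$ and $\mathbb E[Y\mid\tilde Z]=D\tilde Z$, we always have $\mathbb EN=0$.

If the two functions coincide and $D\to0$, then $q\to a'(Z)Y$ and $\Xi$ converges to

$$\Xi_0(a)=-\tfrac12(a'Y^2+aZ)^2+\tfrac12(a'^2Y^2+a^2)\|U_\perp\|^2-a^2(1-2Z^2),$$

in which the function and its derivative are evaluated at $Z$.

**Lemma B.1:** *Let $n\ge2$. Then $\mathbb E\,\Xi_0(a)=\kappa(a)$. If $\|a\|_{C^2}\le\epsilon$ with $\epsilon$ small, then the logarithm of the factor by which the derivative of $\Omega_a$ stretches a given tangent vector is $O(\epsilon)$ and has mean $\kappa(a)+O(\epsilon^3)$.*

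*Proof.* Given $Z$, the vector $Ye+U_\perp$ is uniform on a sphere of radius $\zeta$ in $\mathbb R^{n-1}$. The conditional means of $Y^2$, $\|U_\perp\|^2$, $Y^4$ and $Y^2\|U_\perp\|^2$ are

$$\frac{\zeta^2}{n-1},\qquad\frac{(n-2)\zeta^2}{n-1},\qquad\frac{3\zeta^4}{n^2-1},\qquad\frac{(n-2)\zeta^4}{n^2-1}.$$

Hence

$$\mathbb E\,\Xi_0(a)=\frac{n-5}{2(n^2-1)}\mathbb E[a'^2\zeta^4]-\frac{\mathbb E[aa'Z\zeta^2]}{n-1}+\mathbb E\Big[a^2\Big(\frac32Z^2+\frac{(n-2)\zeta^2}{2(n-1)}-1\Big)\Big].$$

Integration by parts gives $\mathbb E[h'(Z)\zeta^2]=(n-1)\mathbb E[h(Z)Z]$ for continuously differentiable $h$. With $h(z)=za(z)^2$, the middle term, including its sign, equals $-\frac12\mathbb E[a^2Z^2]+\frac1{2(n-1)}\mathbb E[a^2\zeta^2]$. Collecting terms gives Equation (3). The second statement follows from Equation (8) as $D\to0$. □

### B.2 Repulsion for six or more predictors

The next lemma allows $a$ and $\tilde a$ to be unrelated. We can therefore compare two units without assuming that their lengths, biases and output weights are close. For $s\in(0,1]$, let

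$$H_s(u)=\frac{1-\exp(-su)}{s},$$

which is nonincreasing in $s$. Small negative moments of a distance are a classical tool for two-point motions (Baxendale and Stroock, 1988).

**Lemma B.2:** *Let $n\ge6$. For all $\epsilon>0$, $s\in(0,1]$ and $\|a\|_{C^2},\|\tilde a\|_{C^2}\le\epsilon$,*

$$\mathbb EH_s(\Delta)\ge\kappa(\tilde a)-C\epsilon^2\big(s+D+\min\{\epsilon,1\}\big).$$

*In particular, $\mathbb EH_s(\Delta)\ge-C\epsilon^2$.*

*Proof.* Split $q=q_0+q_1$, where $q_0=[\tilde a(Z\cos\phi)-a(Z)\cos\phi]/D$ depends only on $Z$. Since $1-\cos\phi\le D$,

$$|q_1|\le\epsilon,\quad q_1=\tilde a'(Z)Y+O(\epsilon D),\quad a(Z)=\tilde a(Z)+O(D|q_0|+\epsilon D),\quad|\tilde Z-Z|\le2D. \tag{9}$$

Let $\bar q=|q_0|\zeta$. We choose a small constant $\tau$ and then a smaller constant $\epsilon_0$. Steps 1 and 2 show that for $\epsilon\le\epsilon_0$,

$$\mathbb E\big[H_s(\Delta)-N-\Xi_0(\tilde a)\mid Z\big]\ge-C\epsilon^2(s+D+\epsilon)\,\zeta^{-2}. \tag{10}$$

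The lemma then follows for such $\epsilon$, because $\mathbb EN=0$ and $\mathbb E\zeta^{-2}<\infty$. Step 3 treats $\epsilon>\epsilon_0$.

*Step 1: the case $\bar q\le\tau$.* By Equation (8),

$$H_s(\Delta)=N+\Xi-\tfrac s2N^2+O(\bar q^3+\epsilon^3).$$

Since $N=q_0Y+O(\epsilon)$, we have $\frac s2N^2\le q_0^2Y^2+Cs\epsilon^2$. Expanding $\Xi$ in $q_0$ and using Equation (9),

$$\Xi=\tfrac12q_0^2(\|U_\perp\|^2-Y^2)+q_0\big[q_1(\|U_\perp\|^2-Y^2)-aZY\big]+\Xi_0(\tilde a)+O(\epsilon^2D+\epsilon D|q_0|).$$

The first term, less $q_0^2Y^2$, has conditional mean $\frac{n-5}{2(n-1)}\bar q^2\ge\bar q^2/10$. The second term has conditional mean $O(\epsilon D|q_0|)$, because its leading part is odd in $Y$. The left side of Equation (10) is thus at least

$$\bar q^2/10-C\bar q^3-C\epsilon D\bar q/\zeta-C\epsilon^2(s+D+\epsilon).$$

For small $\tau$, the first two terms sum to at least $\bar q^2/20$. Minimizing over $\bar q$ gives Equation (10).

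*Step 2: the case $\bar q>\tau$.* Let $X=e+q_0(Ye+U_\perp)$. Equation (7) gives $\sqrt P\ge\|X\|-2\epsilon$. For $\epsilon\le\tau/2$, both $\sqrt P$ and $\|X\|$ are at least $\tau\|U_\perp\|/(2\zeta)$. Hence

$$P^{-1/2}\le\|X\|^{-1}+8\epsilon\tau^{-2}\zeta^2\|U_\perp\|^{-2}.$$

The conditional mean of $\zeta^2\|U_\perp\|^{-2}$ is a finite constant. Given $Z$, the vector $X$ is uniform on the sphere of radius $\bar q$ around $e$ in $\mathbb R^{n-1}$. The function $\|x\|^{-1}$ is strictly superharmonic in this dimension, so its spherical means decrease strictly with the radius. Thus $\mathbb E[\|X\|^{-1}\mid Z]\le1-c$, where $c$ depends only on $\tau$ and $n$.

Since $H_s(\Delta)\ge H_1(\Delta)=1-\sqrt{Q/P}$ and $Q\le(1+\epsilon)^4$, we get $\mathbb E[H_s(\Delta)\mid Z]\ge c-C\epsilon$. Also, $\mathbb E[N+\Xi_0(\tilde a)\mid Z]=O(\epsilon)$. The left side of Equation (10) is therefore positive for small $\epsilon_0$.

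*Step 3: the case $\epsilon>\epsilon_0$.* The vectors $(\|U_\perp\|,-Y,-Z)$ and $(1+qY+aZ,\,q\|U_\perp\|,\,a\|U_\perp\|)$ have norms $1$ and $\sqrt P$, and inner product $\|U_\perp\|$. Thus $\sqrt P\ge\|U_\perp\|$, and

$$\mathbb EH_s(\Delta)\ge-(1+\epsilon)^2\,\mathbb E\|U_\perp\|^{-1}\ge-C\epsilon^2.$$

This suffices, because $|\kappa(\tilde a)|\le C\epsilon^2$ and $\min\{\epsilon,1\}\ge\epsilon_0$. □

## C Non-invertibility of the filter

In this appendix $n\ge6$. We first control the dates on which a weight vector is short, then show that directions stay apart, and finally pass to the forecasts.

Every update, also outside $\mathcal K$, has the form $w^+=\gamma w+uU$ for a scalar $u$. Since $U$ lies almost surely outside any given plane, two linearly independent weight vectors remain so almost surely. In particular, separated pairs remain separated.

### C.1 Short weight vectors

**Lemma C.1:** *For small $\alpha$ and every $\theta_0\in\mathcal K$ with $w_j\ne0$, the moments $\mathbb Er_{j,t}^{-3}$ are finite and $\limsup_t\mathbb Er_{j,t}^{-3}\le C$.*

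*Proof.* We drop the index $j$. Let $Z=\omega^\top U$ and $\Gamma(u)=\|\omega+uU\|^{-3}$. Since $\|\omega+uU\|\ge\zeta$, we have $\Gamma\le\zeta^{-3}$ and $|\Gamma'|\le3\zeta^{-4}$. The first two derivatives are bounded for $|u|\le1/2$, and $\Gamma'(0)=-3Z$. Hence

$$|\Gamma(u)-1|+|\Gamma'(u)+3Z|\le C\zeta^{-4}\min\{|u|,1\},$$

where $\mathbb E\zeta^{-4}<\infty$ because $n\ge6$.

Let $a$ be as in Equation (6), and let $\bar a=\min\{|a(0)|,1\}$. The function $\|x\|^{-3}$ is superharmonic on $\mathbb R^n$, with Laplacian $3(5-n)\|x\|^{-5}<0$. Its spherical means decrease with the radius, and do so quadratically near radius zero. Thus $\mathbb E\Gamma(a(0))\le1-c\bar a^2$.

Equation (5) gives $|a(Z)-a(0)|\le C\alpha$, uniformly in $r$. By the mean value theorem,

$$\mathbb E\Gamma(a(Z))\le1-c\bar a^2-3\mathbb E[Za(Z)]+C\alpha(\bar a+\alpha),\qquad\mathbb E|\Gamma(a(Z))-1|\le C(\bar a+\alpha).$$

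The definitions of $J$ and $\mu$ give $p\,\mathbb E[Za(Z)]=\alpha(\mu+\lambda)/\gamma$.

Let $\Upsilon=r^{-3}\exp(B\mathcal R)$ for a constant $B$ chosen below. One update multiplies $r^{-3}$ by $\gamma^{-3}$ on calm dates and by $\gamma^{-3}\Gamma(a(Z))$ on turbulent dates. It multiplies $\exp(B\mathcal R)$ by a factor $1+O(\alpha)$ with mean $1-B\alpha\|\nabla\mathcal R\|^2+O(\alpha^2)$. We multiply these factors and use $-pc\bar a^2+C\alpha\bar a\le C\alpha^2$ to obtain

$$\frac{\mathbb E\Upsilon^+}{\Upsilon}\le1-\alpha\big(3\mu+B\|\nabla\mathcal R\|^2\big)+C\alpha^2.$$

On $\mathcal K\cap\{w_j=0\}$, Lemma A.3 (ii) gives $\mu>0$ wherever $\nabla\mathcal R=0$. By compactness, we can choose $B$ and $r_0>0$ such that the bracket is bounded below by a positive constant for $r\le r_0$. For $r\ge r_0$, the function $\Upsilon$ is bounded. Hence $\mathbb E\Upsilon^+\le(1-c\alpha)\Upsilon+C\alpha$, and iteration proves the lemma. □

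### C.2 Directions stay apart

Fix a compact neighborhood $\mathcal G\subset\mathcal K$ of $\mathcal M$ on which every unit has $r_j\ge c$, $v_j\ge c$ and $\kappa(A_j)\ge\kappa^*/2$.

**Lemma C.2:** *There is an $s>0$, independent of $\alpha$, with the following property. Take two units, from one path or from two paths started in $\mathcal K$, whose initial weight vectors are linearly independent. Let $D_t$ be the sine of their angle. Then, for small $\alpha$ and $\varepsilon$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(D_t\le\varepsilon)\le C(\alpha+\varepsilon^s).$$

*Proof.* Let $\Delta_t=\log(D_{t+1}/D_t)$, which is zero on calm dates. Let $r_t$ and $\tilde r_t$ be the two lengths, and let $\mathcal E_t$ be the event that one of the paths is outside $\mathcal G$. By Lemma B.2, for any $s\in(0,1]$,

$$\mathbb E_tH_s(\Delta_t)\ge-C\alpha^2(r_t^{-2}+\tilde r_t^{-2}).$$

Since $\kappa^*>0$, the same lemma gives constants $s$ and $D_*$ such that $\mathbb E_tH_s(\Delta_t)\ge c\alpha^2$ outside $\mathcal E_t$ whenever $D_t\le D_*$.

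Let $\varepsilon\le D_*$, and let $G$ be an antiderivative of $G'(u)=\min\{1,\varepsilon^s\exp(-su)\}$. Since $\exp(su)G'(u)$ is nondecreasing,

$$G(u+\Delta)-G(u)\ge G'(u)H_s(\Delta)$$

for either sign of $\Delta$. We sum this inequality along $u=\log D_t\le0$ and take expectations:

$$G(0)-G(\log D_0)\ge\alpha^2\sum_{t<T}\Big\{c\,\mathbb P(D_t\le\varepsilon)-C\,\mathbb E\big[(1+r_t^{-2}+\tilde r_t^{-2})(\mathbf 1_{\mathcal E_t}+\varepsilon^s)\big]\Big\}.$$

By Hölder's inequality and Lemmas A.4 and C.1, the last expectation has limit superior at most $C(\alpha+\varepsilon^s)$. Dividing by $\alpha^2T$ completes the proof. □

**Lemma C.3:** *Consider a finite sum $h(x)=\sum_iv_i\rho(w_i^\top x+b_i)$ in which $v_1\ne0$, $w_1\ne0$, and $w_1$ is linearly independent of each other $w_i$. Then $h$ is not constant on the sphere $\|x\|=R$.*

*Proof.* For a unit vector $e\perp\omega_1$, let $x(u)=R(\omega_1\cos u+e\sin u)$. The function $h(x(u))$ is meromorphic in $u\in\mathbb C$. Choose $u_0$ such that $Rr_1\cos u_0+b_1$ is a pole of $\rho$. This choice does not depend on $e$. Since $\cos u_0$ is not real, $\sin u_0\ne0$.

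For $i\ne1$ and uniformly distributed $e$, the variable $w_i^\top e$ has no atoms. Hence, for almost every $e$, no number $w_i^\top x(u_0)+b_i$ with $i\ne1$ is among the countably many poles of $\rho$. For such $e$, the function $h(x(u))$ has a pole at $u_0$, so it is not constant on the real line. □

### C.3 Proof of Proposition 3.1

*Proof. Part (i).* Let $\mathcal C_\varepsilon$ be the set of pairs in $\mathcal G\times\mathcal G$ for which the sine of the angle between $w_1$ and each of the other $2k-1$ weight vectors is at least $\varepsilon$. By Lemmas A.4 and C.2, we can fix $\varepsilon$ such that

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P\big((\theta_t,\tilde\theta_t)\in\mathcal C_\varepsilon\big)\ge\frac12$$

for all small $\alpha$ and all separated initial pairs in $\mathcal K$.

The function $p\,\mathbb E\big(f(RU;\theta)-f(RU;\tilde\theta)\big)^2$ is continuous, and it is positive on the compact set $\mathcal C_\varepsilon$ by Lemma C.3. Call its minimum $2c_*$. Since $x_t$ is independent of $(\theta_t,\tilde\theta_t)$, the first inequality follows. For initial values outside $\mathcal K$, we condition on the states at a deterministic time by which both paths have entered $\mathcal K$, and use Fatou's lemma.

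Let $X$ be the limit superior in the second inequality. The forecasts are bounded, and the pair is almost surely separated at every date. The Markov property and the reverse Fatou lemma give $\mathbb E_tX\ge c_*$ for all $t$. By martingale convergence, $X\ge c_*$ almost surely. Invertibility would imply $f_t-\tilde f_t\to0$, so the filter is not invertible.

*Part (ii).* Suppose that $f^{\rm s}_t$ exists. Start a second path from the same value $\theta_0$ at time $-1$, with forecasts $\tilde f_t$. By joint stationarity, $\tilde f_t-f_t^{\rm s}$ has the law of $f_{t+1}-f^{\rm s}_{t+1}$. Hence $f_t-\tilde f_t\to0$ in probability, and also in mean square because the forecasts are bounded.

By Lemma C.3, $f(RU;\theta_0)\ne\underline\pi$ with positive probability. With positive probability, the first update of the second path therefore gives $\tilde w_1=\gamma w_1+uU$ with $u\ne0$. On this event, the pair $(\tilde\theta_0,\theta_0)$ is almost surely separated. This contradicts part (i).

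*Part (iii).* Calm runs of every length occur infinitely often almost surely. The claim follows from Lemma A.1. □

## D Invertibility of the filter

Both positive results use the following backward iteration argument; see Diaconis and Freedman (1999). We write $d_t=\tilde\theta_t-\theta_t$.

**Lemma D.1:** *Suppose that $\sup_{\theta_0,\tilde\theta_0\in\mathcal K}\mathbb E\|d_t\|\le C\varphi^t$, where $C$ and $\varphi<1$ may depend on $\alpha$. Then the filter is invertible.*

*Proof.* Let $\theta_t^{(i)}$ be the state at time $t$ of a path started from a fixed point of $\mathcal K$ at time $t-i$. By independence, $\mathbb E\|\theta_t^{(i+1)}-\theta_t^{(i)}\|\le C\varphi^i$. The limit $\theta^{\rm s}_t\in\mathcal K$ thus exists almost surely. It is a time-invariant function of the past pairs, so it is stationary and ergodic, and it solves Equation (1) by continuity.

Any path enters $\mathcal K$ by a deterministic time, and later pairs are independent of both states at that time. Hence $\mathbb E\|\theta_t-\theta_t^{\rm s}\|=O(\varphi^t)$. The Borel–Cantelli lemma gives e.a.s. convergence. □

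### D.1 Proof of Proposition 3.2

*Proof.* Here $\kappa^*<0$. Steps 1 and 2 construct a function of tangent vectors that decreases in expectation near $\mathcal M$. Step 3 applies it to nearby paths, and Step 4 to all paths.

*Step 1: the first-order term.* Near $\mathcal M$, we use the coordinates $y=(r,b,v)$ and $\omega_1,\dots,\omega_k$. A tangent vector $d$ at $\theta$ has corresponding components $\xi_0$ and $\xi_1,\dots,\xi_k$. Let $|d|_\theta^2=\sum_{j=0}^k\|\xi_j\|^2$. For $s,\varepsilon\in(0,1)$, define

$$N_j^2=\|\xi_j\|^2+\varepsilon|d|_\theta^2,\qquad W(\theta,d)=\sum_{j=1}^kN_j^s.$$

The function $W$ is smooth for $d\ne0$ and homogeneous of degree $s$ in $d$. Near $\mathcal M$, the function $g$ is smooth, and the linearized update is $d^+=d-\alpha\nabla g(\theta)d$. Uniformly for $|d|_\theta=1$,

$$\mathbb EW(\theta^+,d^+)=W(\theta,d)+\alpha L_1(\theta,d)+\alpha^2L_2(\theta,d)+O(\alpha^3),$$

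with continuous $L_1$ and $L_2$.

The coefficient $L_1$ is the derivative of $W$ along the flow $\dot\theta=-\nabla\mathcal R$ and its linearization. This flow leaves $\omega_j$ and $\xi_j$ fixed for $j\ge1$, while $\dot\xi_0=-\nabla_y^2\mathcal R\,\xi_0$. By Lemma A.3 (i), for fixed $s$ and $\varepsilon$, we have $L_1\le-c\|\xi_0\|^2$ near $\mathcal M$, and $L_1=0$ when $\xi_0=0$.

*Step 2: the second-order term.* Let $\theta\in\mathcal M$, $\xi_0=0$ and $|d|_\theta=1$. Until $s$ and $\varepsilon$ are fixed below, $C$ does not depend on them.

The function $a_j$ depends on $\theta$ only through $y$, so Lemma B.1 applies. It gives $\|\xi_j^+\|=\exp(\Delta_j)\|\xi_j\|$, with $|\Delta_j|\le C\alpha$ and $\mathbb E\Delta_j=p\kappa^*\alpha^2+O(\alpha^3)$. If $\xi_j=0$, we define $\Delta_j$ using any unit tangent vector. The argument of Step 1 also gives $|d^+|^2_{\theta^+}=1+\chi$, with $|\chi|\le C\alpha$ and $|\mathbb E\chi|\le C\alpha^2$.

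With $\tau_j=\varepsilon/N_j^2$,

$$(N_j^+/N_j)^2=\exp(2\Delta_j)+\tau_j\big(1+\chi-\exp(2\Delta_j)\big).$$

The last bracket is $O(\alpha)$ and has mean $O(\alpha^2)$. The tangent line bound for the concave function $u^{s/2}$ at $u=\exp(2\Delta_j)$ gives

$$\mathbb E(N_j^+/N_j)^s\le1+s\alpha^2(p\kappa^*+Cs+C\tau_j)+O(\alpha^3).$$

Now $N_j^s\tau_j\le\varepsilon^{s/2}$ and $W\ge\sum_{j\ge1}\|\xi_j\|^2=1$. Therefore

$$L_2\le sW\big(p\kappa^*+Cs+Ck\varepsilon^{s/2}\big).$$

We fix $s$ and then $\varepsilon$ so that the bracket is negative.

By continuity, $L_2\le-c$ when $\theta$ is close to $\mathcal M$ and $\|\xi_0\|$ is small. When $\|\xi_0\|$ is not small, $L_1\le-c$. There is thus a compact neighborhood $\mathcal G$ of $\mathcal M$ such that, for small $\alpha$,

$$\mathbb EW(\theta^+,d^+)\le(1-c\alpha^2)W(\theta,d)\qquad\text{for all }\theta\in\mathcal G\text{ and }d\ne0. \tag{11}$$

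*Step 3: nearby paths.* Let $\Lambda(\theta,d)=s^{-1}\log W(\theta,d)$ on a slightly larger neighborhood than $\mathcal G$, and $\Lambda(\theta,d)=\log\|d\|$ elsewhere. Then $|\Lambda-\log\|d\||\le C$.

Take two distinct paths in $\mathcal K$, and write $\Lambda_t=\Lambda(\theta_t,d_t)$. We have $\|d_{t+1}-d_t\|\le C\alpha\|d_t\|$, so $d_t$ never vanishes and $\Lambda_{t+1}\le\Lambda_t+C$. If $\theta_t\in\mathcal G$ and $\|d_t\|\le\alpha^2$, then $d_{t+1}$ equals the linearized update up to a relative error $O(\alpha^3)$. In that case, Equation (11) and Jensen's inequality give $\mathbb E_t\Lambda_{t+1}\le\Lambda_t-c\alpha^2$.

Consequently, for $\|d_0\|\le d_*:=\alpha^2(1+C\alpha)^{-T}$,

$$\mathbb E\log\frac{\|d_T\|}{\|d_0\|}\le C-c\alpha^2T+C\sum_{t<T}\mathbb P(\theta_t\notin\mathcal G).$$

By Lemma A.4, for each small $\alpha$ we can fix $T$ such that the right side is at most $-1$ for all $\theta_0\in\mathcal K$. The logarithm is uniformly bounded. Hence there is a $u\in(0,1)$ with

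$$\mathbb E\|d_T\|^u\le(1-u/2)\|d_0\|^u\qquad\text{whenever }\|d_0\|\le d_*.$$

*Step 4: all paths.* As in Hairer et al. (2011), we truncate the distance and set $\varrho(d)=\min\{1,(\|d\|/d_*)^u\}$. By Step 3, $\mathbb E\varrho(d_T)\le\varrho(d_0)$ for all pairs in $\mathcal K$, with an extra factor $1-u/2$ if $\|d_0\|\le d_*$.

By Lemma A.1, there is a multiple $T'$ of $T$ such that $T'$ calm dates bring every pair in $\mathcal K$ to $\varrho\le1/2$. Therefore

$$\mathbb E\varrho(d_{T'})\le\max\big\{1-u/2,\ 1-(1-p)^{T'}/2\big\}\,\varrho(d_0).$$

For pairs in $\mathcal K$, the norm $\|d\|$ is bounded by a multiple of $\varrho(d)$, and it grows by a bounded factor between multiples of $T'$. Iteration gives the condition of Lemma D.1. □

### D.2 Proof of Proposition 3.3

*Proof.* Define $\mathcal K$ with $R$ equal to a bound on $\|x_t\|$. As in Appendix A.1, this set is invariant and absorbing, and $g$ is uniformly Lipschitz on it. Since $\lambda\ge\delta$, we have $|v_j|\le2$ on $\mathcal K$.

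Let $d=\tilde\theta-\theta$ have components $d_{w_j}$, $d_{b_j}$ and $d_{v_j}$, and let $z_j=d_{w_j}^\top x+d_{b_j}$. Then $\mathbb Ez_j^2=\|d_{w_j}\|^2+d_{b_j}^2$. Using $\rho'\le1/4$ and $|\rho''|\le1/10$, along the segment from $\theta$ to $\tilde\theta$,

$$|d^\top\nabla^2f\,d|=\Big|\sum_{j=1}^k\big(2d_{v_j}\rho'z_j+v_j\rho''z_j^2\big)\Big|\le\frac12\sum_{j=1}^k\big(d_{v_j}^2+z_j^2\big).$$

Because $\psi$ is nondecreasing and bounded by $\delta$, the derivative of $d^\top g$ along the segment is almost everywhere at least $\lambda\|d\|^2-\delta|d^\top\nabla^2f\,d|$. Hence

$$\mathbb E\,d^\top\big(g(\tilde\theta)-g(\theta)\big)\ge(\lambda-\delta/2)\|d\|^2\ge\tfrac\lambda2\|d\|^2.$$

It follows that $\mathbb E_t\|d_{t+1}\|^2\le(1-\alpha\lambda+C\alpha^2)\|d_t\|^2$. For small $\alpha$, Lemma D.1 applies. □
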